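# The Price of Truncated Rankings in Fair and Risk-Averse Worker Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform selects $L$ of $K$ workers per round, sees only the order of the best $m$, and must assign tasks in proportion to the utility of each worker's Borda mean-variance. Chen, Cai and Zhang left open how the regret depends on $m$. We determine the minimax fairness regret up to constant factors, jointly in $K$, $L$, $m$ and the horizon $T$. Under their multinomial-logit model it is $\min\{LT,L\sqrt{KT/m}\}+LTg(g-1)/K^2$, where $g=L-m$. Hence uniformly sublinear regret requires complete rankings. We then remove the parametric model and determine the rate for arbitrary performance distributions, for all $T\ge K^2$. Complete rankings still give $\sqrt{KLT}$. For truncated rankings in a large crowd, the unavoidable unfairness per assignment falls from $(g/L)^2$ to $(g/L)^4$, at speed $1/\log^2T$.**

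***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, preference feedback, minimax regret.**

## I. Introduction

A crowdsourcing platform can often tell which submissions are best even when it cannot score them. Since ranking takes effort, it would like to rank only a few. It also wants to favor good and stable workers without starving the others. These aims conflict: a fair allocation depends on the quality of every worker, while a short ranking mostly describes the strongest.

Wang et al. [2] introduced fairness regret for bandits in which exposure should be proportional to merit, and [3] treats the selection of several arms per round. Chen, Cai and Zhang [1] added risk aversion and top-$m$ ranking feedback under the multinomial-logit (MNL) model. They state a fairness regret bound of order $(K/L)^8L^2\sqrt{T\log T}$ for every $m$, and pose the tight dependence on $m$ as an open problem.

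Existing results on rankings do not answer this question. Saha and Gopalan [4], [5] show that top-$m$ feedback saves a factor $m$ in finding the best item, a task in which weak items can be discarded. Optimal estimators of all MNL parameters [6], [7] assume a bounded ratio of strengths. Chierichetti et al. [8] remove that assumption, but may query any pair, whereas our sets have size $L$ and must be fair in every round. Alovisetti et al. [9] compare complete rankings with winner feedback when all items are shown and the noise is log-concave.

The MNL model is also a poor model of risk, because one parameter fixes both the mean and the variance of a worker. Without a model, Bentert and Skowron [10] and Halpern et al. [11] identify the positional scores that can be computed exactly from complete rankings of subsets. The former also approximate election winners from truncated rankings of all candidates. Neither treats truncated rankings of subsets.

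**Main Contributions.** Let $g=L-m$ be the number of unlisted workers, so that $g=1$ is a complete ranking. We prove matching upper and lower bounds on the fairness regret. For $T\ge K^2$ they read as follows.

| Instances | $g=1$ | $g\ge2$ |
|---|---|---|
| MNL, bounded strength ratio | $\sqrt{KLT}$ | $L\sqrt{KT/m}$ |
| MNL, as in [1] | $\sqrt{KLT}$ | $L\sqrt{KT/m}+LT(g/K)^2$ |
| Arbitrary | $\sqrt{KLT}$ | $\sqrt{KLT}+LT\Big(\dfrac gK+\dfrac{g^2}{L\min\{L,\,g+\log T\}}\Big)^2$ |

The second row answers the question of [1] for fairness regret. Its algorithm exploits the fact that fairness prescribes how often each worker is selected, but not with whom.

The third row shows that extrapolation recovers much of the hidden part of a ranking, though only over exponentially long horizons. Its proof follows the method of polynomial approximation and moment matching, as in Wu and Yang [12]. Polynomial approximation has also been used to learn choice models from small slates [13].

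## II. Fair Mean-Variance Bandit with MNL Preference Feedback

### A. Problem Formulation

Let $3\le L<K$, $1\le m\le L-1$ and $N=K-1$. Write $(x)_l=x(x-1)\cdots(x-l+1)$.

An *instance* is a distribution on strict orders of $[K]$. In each round a fresh order is drawn independently and kept hidden. The platform selects a set $S_t$ of $L$ workers and observes its best $m$ members in order. We call these members *ranked*. Let $p_{i,t}$ be the probability that $i\in S_t$ given the history, which includes the platform's earlier random choices.

Let $R_i$ be the number of workers below $i$ in the hidden order. The Borda score and the Borda mean-variance of worker $i$ are
$$b_i=\mathbb E[R_i/N],\qquad w_i=\rho b_i-\operatorname{Var}(R_i/N)\in[-\tfrac14,\rho],$$
where $\rho>0$. The score $b_i$ is that of [1]. The analysis there uses the variance of an importance-weighted estimate of $b_i$, which depends on the policy. We use the variance of the realized score, which depends only on the instance.

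For a utility function $f$, the optimal fair policy and the Borda fairness regret are [1]
$$p_i^*=\frac{Lf(w_i)}{\sum_jf(w_j)},\qquad \mathrm{BFR}_T=\sum_{t=1}^T\sum_{i=1}^K|p_{i,t}-p_i^*|.\tag{1}$$
We make two assumptions on $f$ over $[-\frac14,\rho]$.

**Assumption II.1.** There are $\lambda>0$ and $\gamma\in(0,1)$ with $\lambda\le f\le\lambda\min\{1/\gamma,\,(1-\gamma)K/L\}$.

**Assumption II.2.** There are $M\ge M_0>0$ with $M_0(w'-w)\le f(w')-f(w)\le M(w'-w)$ whenever $w\le w'$.

The first assumption strengthens the feasibility condition of [1] by a constant ratio bound and a constant margin. The constant $M_0$ is used only in lower bounds, which must exclude constant $f$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide factors depending only on $\rho,\gamma,M/\lambda,M_0/\lambda$.

For a class $\mathcal C$ of instances, $\mathcal R_T(\mathcal C)$ is the infimum over policies of $\sup_{\mathcal C}\mathbb E[\mathrm{BFR}_T]$. In the class $\mathrm{MNL}$, workers have strengths $\theta_i>0$. The order of any set is generated from the top by drawing without replacement, with probabilities proportional to strength. The subclass $\mathrm{MNL}_\kappa$ requires $\max_i\theta_i\le\kappa\min_i\theta_i$.

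For $h\in\{2,3\}$, let $q_{i,h}$ be the probability that $i$ is best in a uniformly random $h$-set containing $i$. Then $q_{i,h}=\mathbb E\varphi_h(R_i)$, where $\varphi_h(r)=(r)_{h-1}/(N)_{h-1}$. Since $r^2=r+(r)_2$,
$$w_i=\Big(\rho-\frac1N\Big)q_{i,2}+q_{i,2}^2-\Big(1-\frac1N\Big)q_{i,3}.\tag{2}$$

### B. Algorithm Description

We first separate learning from fairness. A *probing procedure* works in steps. In each step it either passes, or selects an $L$-set and receives feedback. Given its past, it must select each worker with probability at most $L/K$. It ends with estimates $\hat q_{i,h}$, which we always clip to $[0,1]$. Its *error* is
$$\mathbb E\,\frac1K\sum_{i=1}^K\sum_{h=2}^3|\hat q_{i,h}-q_{i,h}|.$$

Algorithm 1 runs such a procedure without changing any worker's selection probability. Here $\mathrm{RRS}(L,\boldsymbol x)$ is dependent rounding [14]: for $\boldsymbol x\in[0,1]^K$ with sum $L$, it returns an $L$-set containing each $i$ with probability $x_i$.

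> **Algorithm 1: Fair probing**
>
> **Init:** $p_i=L/K$ for all $i$. For epochs $k=0,1,\dots$:
>
> 1. Start a probing procedure with budget $H=2^k$. Repeat Lines 2–3, once per round, until it has ended and the epoch has lasted at least $H$ rounds.
> 2. Let $z_i$ be $\gamma$ times the probability that the next step selects $i$, and let $\bar z=\sum_iz_i/L$. A procedure that has ended always passes.
> 3. With probability $\gamma$, perform the next step. If no set is selected in this way, select $\mathrm{RRS}\big(L,(\boldsymbol p-\boldsymbol z)/(1-\bar z)\big)$.
> 4. Compute $\hat w_i$ from (2), clip it to $[-\frac14,\rho]$, and set $p_i=Lf(\hat w_i)/\sum_jf(\hat w_j)$.

**Lemma II.3.** *Suppose that for every budget $H$ the procedure takes $O(H)$ steps in expectation and has error at most $\varepsilon(H)$. Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{BFR}_T]\lesssim L+L\sum_{k\ge0:\,2^k\le T}2^k\varepsilon(2^k).$$

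Algorithm 2 is our procedure for MNL instances. It draws random pairs or triples, called *contests*, and retries each until one of its members is ranked. Strong workers finish their contests early, so weak workers eventually meet one another. Between levels, it randomly discards contests and doubles the weight of the rest. This is the Russian roulette device of Monte Carlo simulation [15], and it avoids a logarithmic loss.

> **Algorithm 2: Contest queue** (run for $h=2$, then for $h=3$)
>
> **Input:** $H$ and $\ell_{\min}$. If $mH<4K$, return zeros.
>
> **Init:** Let $J=\lfloor\log_4(mH/K)\rfloor$, $G=\lfloor K/h\rfloor$ and $\hat{\boldsymbol v}=\boldsymbol 0$. Define
> $$n_j=4^J2^{-j},\qquad \omega_j=\frac1{n_jG},\qquad P_j=4^{-j-1}n_jG,$$
> $$\ell_j=\min\big\{L,\max\{\ell_{\min},\lceil4^{-j}L/20\rceil\}\big\},\qquad B_j=\Big\lceil\frac{P_j}{8\ell_jn_j}\Big\rceil.$$
> Draw $n_0$ independent *schedules*, each a uniformly random family of $G$ disjoint $h$-sets. These $n_0G$ sets, counted with multiplicity, are the pending contests.
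>
> For levels $j=0,\dots,J-1$:
>
> 1. Let $d_i$ be the number of pending contests containing $i$, and fix $c_i=\lceil12\ell_jd_i/P_j\rceil$. Repeat Lines 2–5 while more than $P_j$ contests are pending.
> 2. Build $B_j$ batches in turn, each starting empty. While the union of the current batch has fewer than $\ell_j$ workers, add a pending contest that (a) is disjoint from the earlier batches, (b) contains no worker $i$ already in $c_i$ contests of this batch, and (c) is not contained in the union. If none exists, **halt** and return. Prune each finished batch to an inclusion-minimal subfamily covering at least $\ell_j$ workers.
> 3. Begin a step: choose one batch, each with probability $L/(4K)$, and otherwise pass and skip Lines 4–5.
> 4. Suppose the batch covers $\ell_j+x$ workers. If $x>0$, set aside a uniformly random contest and remove $x$ workers that belong to no other contest of the batch. Contests of the batch that are not set aside are *live*. Add $L-\ell_j$ uniformly random further workers and select the resulting set.
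> 5. *Resolve* each live contest with a ranked member: add $\omega_j$ to $\hat v_i$ for its best member $i$, and remove it from the pending list.
> 6. Pair the $n_j$ remaining schedules by index. From each pair, discard one schedule and its pending contests by a fair coin.
>
> **Return:** $\hat q_{i,h}=K\hat v_i/h$.

**Theorem II.4.** *For all $T\ge1$,*
$$\mathcal R_T(\mathrm{MNL})\asymp\min\Big\{LT,\;L\sqrt{\frac{KT}m}\Big\}+LT\,\frac{g(g-1)}{K^2}.$$
*For fixed $\kappa\ge2$, $\mathcal R_T(\mathrm{MNL}_\kappa)\asymp\min\{LT,L\sqrt{KT/m}\}$, with constants also depending on $\kappa$.*

The upper bounds use $\ell_{\min}=2g$ for $\mathrm{MNL}$ with $g\ge2$, and $\ell_{\min}=h$ for $\mathrm{MNL}_\kappa$. For $g=1$ we use Algorithm 3 below. All proofs are in the Appendix.

**Remark II.5.** For $m\le L-2$, the sublinear fairness bound in [1, Theorem III.1] cannot hold uniformly in $\boldsymbol\theta$, whether the variance is defined as here or omitted. Its proof treats the empirical win fraction of a pair as unbiased. This fails for pairs whose order is unlikely ever to be observed.

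**Remark II.6.** The Borda mean-variance regret of [1], $\sum_t\max\{\sum_i(p_i^*-p_{i,t})w_i,0\}$, is at most $(\rho+1)\mathrm{BFR}_T$. All our upper bounds therefore apply to it. We claim optimality only for fairness regret.

## III. Fair Mean-Variance Bandit with Arbitrary Preference Feedback

### A. Problem Formulation

Let $\mathrm{ALL}$ be the class of all instances. Equivalently, the workers have latent rewards with any joint distribution without ties. Workers with equal means may now carry different risks, and performances may be correlated through the task.

The condition $L\ge3$ is needed here. An equal mixture of an order and its reverse makes every pairwise probability $1/2$, yet the variances depend on the order.

### B. Algorithm Description

Select a uniformly random $L$-set $S$. For $i\in S$, let $U_i$ be the number of members of $S$ below $i$. Given $R_i=r$, it is hypergeometric: it counts the marked items among $L-1$ draws without replacement from $N$ items, of which $r$ are marked.

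For a function $a$ on $\{0,\dots,L-1\}$, let $\bar a(r)$ be the mean of $a(U_i)$ under this law. This is the transform of [10, Theorem 1]. The function
$$a_h(j)=(j)_{h-1}/(L-1)_{h-1}$$
satisfies $\bar a_h=\varphi_h$, so $a_h(U_i)$ is unbiased for $q_{i,h}$.

The feedback reveals $U_i$ when $U_i\ge g$, and otherwise only that $U_i<g$. We therefore subtract a correction that agrees with $a_h$ on the hidden positions and has a small transform.

**Lemma III.1.** *There is an absolute constant $C_0\ge1$ with the following property. For $h\in\{2,3\}$ and every integer $1\le k\le\min\{\frac{L-1}{C_0g},\frac N{L-1}\}$, there is an explicit function $c$ on $\{0,\dots,L-1\}$ such that $c(j)=a_h(j)$ for $j<g$, and*
$$\frac1K\sum_{r=0}^N|\bar c(r)|\lesssim\Big(\frac g{Lk}\Big)^2,\qquad \|c\|_2\le\frac{e^{C_0gk}}L.$$

Increasing $k$ lowers the bias quadratically and raises the variance exponentially. Algorithm 3 balances the two. We write $\log_+x=\max\{\log x,0\}$.

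> **Algorithm 3: Extrapolated scores**
>
> **Input:** $H$.
>
> 1. Let $k=\big\lfloor\min\{\frac{L-1}{C_0g},\frac N{L-1},\frac{\log_+(H/K)}{4C_0g}\}\big\rfloor$.
> 2. For each $h$, take $c_h$ from Lemma III.1 if $k\ge1$. Otherwise let $c_h(j)=a_h(j)\mathbb 1\{j<g\}$.
> 3. Select $H$ independent uniformly random $L$-sets.
> 4. Return $\hat q_{i,h}=\frac K{LH}\sum(a_h-c_h)(U_i)$, summing over the steps in which $i$ is ranked.

**Theorem III.2.** *If $g=1$, then $\mathcal R_T(\mathrm{ALL})\asymp\min\{LT,\sqrt{KLT}\}$ for all $T\ge1$. If $g\ge2$ and $T\ge K^2$, then*
$$\mathcal R_T(\mathrm{ALL})\asymp\sqrt{KLT}+LT\left(\frac gK+\frac{g^2}{L\min\{L,\;g+\log T\}}\right)^2.$$
*Algorithm 1 with Algorithm 3 attains these rates.*

With complete rankings, the MNL assumption therefore gives no advantage in rate. For $g\ge2$ and $K\ge L^2$, the second term divided by $LT$ passes through three regimes:

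- $(g/L)^2$ while $\log T\le g$;
- $g^4/(L\log T)^2$ while $g\le\log T\le L$;
- $(g/L)^4$ once $\log T\ge L$.

The fourth power reflects Lorentz's phenomenon for incomplete polynomials [16]. A bounded polynomial of degree $L$ on $[0,1]$ that vanishes to order $g$ at zero is forced to be small only up to about $(g/L)^2$. Thus only that bottom fraction of the full order is out of reach, and misordering a fraction $x$ changes Borda scores by about $x^2$ on average.

## IV. Conclusion

We determined how the length of a ranking governs the fairness of risk-averse worker selection, with and without the MNL model. In both cases, uniformly sublinear fairness regret is possible exactly when rankings are complete.

For arbitrary instances with $g\ge2$, we do not match the bounds when $T<K^2$. Our hardest instances have workers that are independent given the task type. The rate for fully independent workers with arbitrary reward distributions lies between those of Theorems II.4 and III.2 and remains open.

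## Appendix

Symbols introduced within a proof are local to it.

### A. Proof of Lemma II.3

*Proof.* By Assumption II.1, every vector $\boldsymbol p$ used in Algorithm 1 satisfies $\gamma L/K\le p_i\le1-\gamma$. Also $z_i\le\gamma L/K$, and $\bar z\le\gamma$ is the probability that the procedure supplies the set. Hence the vector passed to RRS lies in $[0,1]^K$ and sums to $L$. The overall selection probability of $i$ is exactly $p_i$.

By (1), (2) and the Lipschitz bound,
$$\|\boldsymbol p-\boldsymbol p^*\|_1\le\frac{2LM}{K\lambda}\sum_i|\hat w_i-w_i|\lesssim\frac LK\sum_{i,h}|\hat q_{i,h}-q_{i,h}|.$$
Given the earlier epochs, epoch $k$ has expected length $O(2^k)$. Its expected regret is therefore $O(L2^k\varepsilon(2^{k-1}))$ for $k\ge1$, and $O(L)$ for $k=0$. It cannot begin before round $2^k$, and summing proves the lemma. ∎

### B. Proof of Theorem II.4

*Proof.* We analyze Algorithm 2 first and then prove the two lower bounds.

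**Part 1: Proof of the Upper Bounds**

*Validity.* We have $K/5\le G\le K/2$ and $\ell_j\ge\max\{h,4^{-j}L/20\}$, so $B_j\le2K/L$. Line 3 thus chooses a batch with probability at most $1/2$. Since batches are disjoint, each worker is selected with probability at most
$$\frac L{4K}+\frac12\cdot\frac{L-\ell_j}{K-\ell_j}\le\frac LK.$$
By minimality, every contest of a batch has more than $x$ workers that belong to no other contest of that batch, so Line 4 is possible. If $x>0$, the batch has at least two contests. Each contest is therefore live with probability at least $1/2$.

*Duration.* Level $j$ starts with at most $8P_j$ pending contests.

First let $\ell_{\min}=2g$. Fix the chosen batch and the hidden order, and consider the best $\ell_j-g$ workers of the batch. At least $(\ell_j-g)/3$ contests contain one of them. After Line 4, any such worker that remains has at least $g$ selected workers below it, and so is ranked. The batch therefore resolves at least $(\ell_j-g)/6$ contests in expectation.

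Either $\ell_j=L$ or $\ell_j\ge2g$, so $L(\ell_j-g)/\ell_j\ge m/2$. The expected number resolved per step is at least
$$B_j\cdot\frac L{4K}\cdot\frac{\ell_j-g}6\gtrsim\frac{P_jm}{n_jK}.\tag{3}$$

Under $\mathrm{MNL}_\kappa$, every selected worker is ranked with probability at least $1-(1-\frac1{\kappa L})^m\ge\frac m{2\kappa L}$. A batch has at least $\ell_j/6$ live contests. So for $\ell_{\min}=h$, the right side of (3) is again a lower bound, up to a factor $\kappa$.

The pending count is nonnegative, so level $j$ takes $O(n_jK/m)$ steps in expectation. The total is $O(n_0K/m)=O(H)$.

*Fluctuations.* For a contest $e$, let $\boldsymbol\pi_e$ be the law of its best member, so $\pi_e(i)=\theta_i/\sum_{l\in e}\theta_l$ for $i\in e$. With $\omega$ the current weight, define
$$\boldsymbol Y=\hat{\boldsymbol v}+\omega\sum_{e\text{ pending}}\boldsymbol\pi_e,\qquad v_i=\frac hKq_{i,h}.$$
Initially, $GY_i$ is an average of $n_0$ independent variables in $[0,1]$ with mean $Gv_i$. Hence initially $\mathbb E\|\boldsymbol Y-\boldsymbol v\|_1\le5/\sqrt{n_0}$.

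In the MNL model, the first draw that falls in $e$ has law $\boldsymbol\pi_e$, whatever the earlier draws were. This is the rank-breaking property used in [4]. It shows that a step changes $Y_i$ by a quantity of conditional mean zero. By rule (b), the square of this change is at most $\omega_j^2c_i$ times the number of resolved contests containing $i$. These squares sum to at most $\omega_j^2c_id_i$ over level $j$.

Line 6, together with the doubling of the weight, changes $Y_i$ by $\omega_j\sum\pm(y_a-y_b)$. The sum is over paired schedules, the signs are independent, and $y_a\in[0,1]$ is the sum of $\pi_e(i)$ over the pending contests of schedule $a$. This change has mean zero and variance at most $\omega_j^2d_i$.

Martingale increments are orthogonal, and $\sum_id_i\le24P_j$. Given the start of level $j$, the expected $\ell_1$ change of $\boldsymbol Y$ over that level is thus at most
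$$\omega_j\sum_i\sqrt{2c_id_i}\lesssim\omega_j\sum_i\Big(\sqrt{d_i}+d_i\sqrt{\ell_j/P_j}\Big)\lesssim\omega_j\sqrt{KP_j}\lesssim\frac{2^{-j/2}}{\sqrt{n_0}}.$$
Consequently $\mathbb E\|\boldsymbol Y-\boldsymbol v\|_1\lesssim n_0^{-1/2}$ at termination.

*Unresolved contests.* It remains to bound $\|\boldsymbol Y-\hat{\boldsymbol v}\|_1$, the total pending weight. If all levels finish, it is at most $2/n_0$.

Suppose instead that Line 2 halts at level $j$, and let $V$ be the union of the unfinished batch. A finished batch covers at most $2\ell_j$ workers, and each worker lies in at most $n_j$ contests. So rule (a) excludes at most $2(B_j-1)\ell_jn_j\le P_j/4$ contests.

The unfinished batch has fewer than $\ell_j$ contests. The workers that trigger rule (b) therefore have $\sum c_i\le3\ell_j$, and hence $\sum d_i\le P_j/4$. All other pending contests violate (c). Thus $V$ contains more than half of the pending contests.

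Since $V$ contains at most $|V|n_j/2$ contests, we get $|V|>P_j/n_j\ge4^{-j}L/20$. As $|V|<\ell_j$, this forces $|V|<\ell_{\min}$. For $\ell_{\min}=h$ this is impossible, so that version never halts.

For $\ell_{\min}=2g$, put $y=(2g/K)^2$ and fix any set $V$ with $|V|<2g$. The number $X$ of contests of one random schedule inside $V$ satisfies
$$\mathbb E\binom Xr=\binom Gr\frac{(|V|)_{hr}}{(K)_{hr}}\le\frac{(Gy)^r}{r!}\qquad(0\le r\le G).$$
Hence $\mathbb E2^X\le e^{Gy}$.

The coins of Line 6 can be drawn in advance, independently of the schedules. The $n_j$ schedules that they retain for level $j$ are then independent and uniform, whether or not that level is reached. Let $X_j(V)$ count their contests inside $V$, and set
$$Z_j=\max_{|V|<2g}\big(X_j(V)-2n_jGy\big)_+.$$
Then $\mathbb E2^{Z_j}\le1+2^K$, so $\mathbb EZ_j\le K+1$. The pending weight at a halt is at most $4y+2\sum_{j<J}\omega_jZ_j$. This has expectation $O(g^2/K^2+n_0^{-1/2})$.

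Since $n_0\ge mH/(4K)$, the error of Algorithm 2 is $O(\min\{1,\sqrt{K/(mH)}\})$, plus $O(g^2/K^2)$ when $\ell_{\min}=2g$. This also holds trivially when $mH<4K$. Lemma II.3 gives the upper bounds for $\mathrm{MNL}_\kappa$ and for $\mathrm{MNL}$ with $g\ge2$. The case $g=1$ follows from Part 1 of Appendix D.

**Part 2: Proof of the Square-Root Lower Bound**

Consider two instances whose vectors $\boldsymbol w,\boldsymbol w'$ are permutations of each other. Let $\mathrm{TV}$ be the total variation distance between their laws of the $T$-round history. The denominators in (1) agree, so the triangle inequality and Assumptions II.1 and II.2 give
$$\mathbb E|p_{i,t}-p_i^*|+\mathbb E'|p_{i,t}-p_i^{*\prime}|\ge(1-\mathrm{TV})\,\frac{\gamma M_0}{\lambda}\cdot\frac LK\,|w_i-w_i'|.\tag{4}$$

We use Assouad's method [17]. For $\boldsymbol s\in\{\pm1\}^{\lfloor K/2\rfloor}$ and $0<\epsilon\le1/3$, let $\theta_{2k-1}=1+s_k\epsilon$ and $\theta_{2k}=1-s_k\epsilon$. A leftover worker has strength 1. These instances lie in $\mathrm{MNL}_2$.

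Put $x_i=\theta_i-1$. Since $\sum_ix_i=0$, Taylor expansion gives
$$q_{i,h}=\frac1h+\frac{h-1}{h^2}\cdot\frac KNx_i+O(\epsilon^2).$$
By (2), there is a number $w_0$, not depending on $i$ or $\boldsymbol s$, with
$$w_i=w_0+\frac KN\Big(\frac\rho4+\frac{1-1/N}{36}\Big)x_i+O(\epsilon^2).$$
For $\epsilon$ below a constant, flipping $s_k$ therefore changes $w_{2k}$ by at least $\rho\epsilon/4$.

Let $\boldsymbol\theta'$ be the flipped instance. For one MNL draw $I$ from any remaining set, put $\xi=\theta'_I/\theta_I$. The Kullback–Leibler divergence of that draw is
$$\log\mathbb E\xi-\mathbb E\log\xi\le\mathbb E[\xi-1-\log\xi]\lesssim\epsilon^2\,\mathbb P(I\in\{2k-1,2k\}).$$
There are $mT$ draws. By the chain rule, the divergences of the histories sum over $k$ to $O(\epsilon^2mT)$.

Take $\epsilon=c\min\{1,\sqrt{K/(mT)}\}$ for a small constant $c$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}$ over $k$ is at most $1/2$. Summing (4) with $i=2k$ over $k$ and $t$, and averaging over $\boldsymbol s$, gives regret $\gtrsim LT\epsilon$.

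**Part 3: Proof of the Linear Lower Bound**

Let $\theta_i=\eta^{K-i}$, and obtain $\boldsymbol\theta'$ by reversing the strengths of workers $1,\dots,g$. For fixed $T$, let $\eta\to0$. Both instances tend to deterministic orders in which these $g$ workers are the lowest.

In those orders, none of these workers is ranked in any $L$-set, so the feedback is identical and $\mathrm{TV}\to0$. Meanwhile,
$$\sum_i|w_i-w_i'|\to\frac\rho N\sum_{i=1}^g|g+1-2i|\ge\frac{\rho g(g-1)}{2N}.$$
Summing (4) gives regret $\gtrsim LTg(g-1)/K^2$. The larger of the two lower bounds is at least half their sum. ∎

### C. Proof of Lemma III.1

*Proof.* Put
$$n=L-1,\quad s=\lfloor n/2\rfloor,\quad d=30gk,\quad\Lambda=\frac{9dN}s,\quad W=\frac\Lambda{(2k+1)^2}.$$
For $C_0\ge1200$, the hypotheses imply
$$n\ge40d,\qquad18d\le\Lambda\le N/2,\qquad30g\le W\le\frac{68gN}{sk}.\tag{5}$$
We build a polynomial $\Psi$ that equals 1 at $0,\dots,g-1$ and decays beyond $4W$. We then realize $\varphi_h\Psi$ as a transform.

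**Part 1: A Decaying Polynomial**

For $1\le l\le k$, let $z_l=\Lambda\sin^2\frac{l\pi}{2k+1}$, so that $z_l\ge4l^2W$. Define
$$P(x)=\prod_{l=1}^k\Big(1-\frac x{z_l}\Big),\qquad Z(x)=\frac{(N-x)_s}{(N)_s},\qquad F=ZP^{60g}.$$
We use the classical identities
$$P(\Lambda\sin^2t)=\frac{\sin((2k+1)t)}{(2k+1)\sin t},\qquad\prod_lz_l=(2k+1)(\Lambda/4)^k.$$
The first gives $P(x)^2\le W/x$ on $(0,\Lambda]$. The second gives
$$|P(x)|\le\frac{(8y)^k}{2k+1}\quad\text{for complex }|x|\le y\Lambda,\ y\ge1.\tag{6}$$

At integers $0\le r\le N$ we have $0\le Z(r)\le e^{-sr/N}$. If $r=y\Lambda$ with $y\ge1$, then $Z(r)\le e^{-9dy}$, and (6) yields $P(r)^{60g}\le(8y)^{3d}(W/r)^{30g}$. Since $8y\le e^{3y}$, both ranges of $r$ give
$$0\le F(r)\le(W/r)^{30g},\qquad r=1,\dots,N.\tag{7}$$

**Part 2: Flattening Near Zero**

We have $F(0)=1$, and all roots of $F$ are real and at least $4W$. Thus $1/F$ is a product of geometric series, and all its derivatives are nonnegative on $[0,4W)$. By (5), the reciprocals of the roots sum to at most
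$$\frac{25g}W+\frac{2s}N\le\frac{161g}W.$$
Put $\tau=W/30$, so $\tau\ge g$. Using $(1-u)^{-1}\le e^{2u}$ on $[0,\frac12]$, we get $1/F(2\tau)\le e^{22g}$.

For integers $0\le l<4W$, let $\beta_l$ be the divided difference of $1/F$ at $0,\dots,l$. It equals $(1/F)^{(l)}(\xi)/l!$ for some $\xi\in[0,l]$, so $\beta_l\ge0$. For $l<g$, the Taylor series at $\xi$ has nonnegative terms, which gives
$$\beta_l\tau^l\le1/F(\xi+\tau)\le e^{22g}.$$

Define
$$I(x)=\sum_{l<g}\beta_l\,(x)_l,\qquad\Psi=FI.$$
At an integer $0\le r<4W$, Newton's formula reads $1/F(r)=\sum_{l\le r}\beta_l(r)_l$. Hence $0\le\Psi(r)\le1$, with $\Psi(r)=1$ for $r<g$.

At an integer $4W\le r\le N$, (7) gives
$$0\le\Psi(r)\le ge^{22g}\Big(\frac{30r}W\Big)^g\Big(\frac Wr\Big)^{30g}\le\Big(60e^{22}(W/r)^{29}\Big)^g\le(W/r)^4,$$
because $60e^{22}<4^{25}$. Since $0\le\varphi_h(r)\le r/N$,
$$\frac1K\sum_{r=0}^N|\varphi_h(r)\Psi(r)|\lesssim\frac{W^2}{N^2}\lesssim\Big(\frac g{Lk}\Big)^2.\tag{8}$$

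**Part 3: The Correction**

The polynomial $Q=\varphi_hP^{60g}I$ has degree at most $3d$. Write $Q(x)=\sum_{l\le3d}\alpha_l(x)_l$, and define
$$c(j)=\sum_{l\le3d}\alpha_l\,(N-s)_l\,\frac{(j)_l\,(n-j)_s}{(n)_{s+l}}.$$
Here $s+3d\le n$. The transform of the last fraction is $(r)_l(N-r)_s/(N)_{s+l}$, the probability that the first $l$ draws are marked and the next $s$ are not. Therefore $\bar c=QZ=\varphi_h\Psi$, and (8) is the first claimed bound.

The transform of $a_h-c$ is $\varphi_h(1-\Psi)$, which vanishes at $r<g$. For such $r$, the hypergeometric law is supported in $\{0,\dots,r\}$ and gives positive mass to $r$. Induction on $r$ shows that $c(r)=a_h(r)$ for $r<g$.

It remains to bound $\|c\|_2$. On the complex disc $|x|\le2\Lambda$, (5), (6) and the bound on $\beta_l$ give
$$|\varphi_h(x)|\lesssim d/n,\qquad|P(x)|\le16^k,\qquad|I(x)|\le ge^{22g}\big(90(2k+1)^2\big)^g.$$
So $|Q|\le e^{O(d)}/n$ there. Each $\alpha_l$ equals $Q^{(l)}(\xi)/l!$ for some $\xi\in[0,3d]\subseteq[0,\Lambda]$. Cauchy's estimate gives $|\alpha_l|\le e^{O(d)}/(n\Lambda^l)$.

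We also have $(n-s)_l\ge(n/4)^l$, $4N/(n\Lambda)\le1/(3d)$ and $(n-j)_s/(n)_s\le e^{-j/3}$. Hence
$$|c(j)|\le\frac{e^{O(d)}}n\,e^{-j/3}\sum_{l\le3d}\Big(\frac j{3d}\Big)^l\le\frac{e^{O(d)}}n\,e^{-j/6}.$$
The last step uses $\max\{1,y\}\le6e^{y/6}$ with $y=j/(3d)$. All constants here are absolute and independent of $C_0$. Enlarging $C_0$ gives $\|c\|_2\le e^{C_0gk}/L$. ∎

### D. Proof of Theorem III.2

*Proof.* We bound the error of Algorithm 3 and then construct two nearly indistinguishable instances.

**Part 1: Proof of the Upper Bound**

Fix $h$. Since $a_h-c_h$ vanishes below $g$, the sum in Line 4 may be taken over all steps with $i\in S$. Before clipping, $\mathbb E\hat q_{i,h}=q_{i,h}-\mathbb E\bar c_h(R_i)$.

In every round, $(R_i)_{i\in[K]}$ is a permutation of $0,\dots,N$, and $(U_i)_{i\in S}$ is a permutation of $0,\dots,L-1$. The first fact bounds the total bias by $\sum_r|\bar c_h(r)|$. The second bounds the total variance by $K^2\|a_h-c_h\|_2^2/(L^2H)$. By Cauchy–Schwarz,
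$$\frac1K\sum_i\mathbb E|\hat q_{i,h}-q_{i,h}|\le\frac1K\sum_r|\bar c_h(r)|+\sqrt{\frac KH}\cdot\frac{\|a_h-c_h\|_2}L.\tag{9}$$

Suppose $k\ge1$. Then $e^{2C_0gk}\le\sqrt{H/K}$, and $\|a_h\|_2\le\sqrt L$. By Lemma III.1, the right side of (9) is $O\big((g/(Lk))^2+\sqrt{K/(LH)}\big)$.

Suppose $k=0$. Then $\|a_h-c_h\|_2\le\sqrt L$. Averaging the hypergeometric law over a uniform $r$ gives the uniform law, so the first term of (9) equals
$$\frac1L\sum_{j<g}a_h(j)\lesssim\frac{g(g-1)}{L^2}.$$

If $g=1$, the theorem's rate requires that no bias remain. In that case the correction of Lemma III.1 is understood to be $c=0$, which satisfies all its conclusions because $a_h(0)=0$. The error is then $O(\min\{1,\sqrt{K/(LH)}\})$, and Lemma II.3 gives the claim.

For $g\ge2$, note that
$$\max\{1,k\}\gtrsim\min\Big\{\frac Lg,\ \frac KL,\ 1+\frac{\log_+(H/K)}g\Big\}.$$
The error is therefore $O(\sqrt{K/(LH)}+\beta(H))$, where
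$$\beta(H)=\Big(\frac gK+\frac{g^2}{L\min\{L,\ g+\log_+(H/K)\}}\Big)^2.$$
For $H\le T$ we have $\beta(H)\le(1+\log(T/H))^2\beta(T)$. Lemma II.3 then gives regret $O(\sqrt{KLT}+LT\beta(T))$. Finally, $\log(T/K)\ge\frac12\log T$ when $T\ge K^2$.

**Part 2: Proof of the Lower Bound**

Theorem II.4 supplies the term $\min\{LT,\sqrt{KLT}\}$ and, for $g\ge2$, the term $LT(g/K)^2$. Let $g\ge2$ and
$$D=\min\{L,\ g+1+\lceil\log_2T\rceil\}.$$
It remains to prove a lower bound of order $LTg^4/(LD)^2$.

*A signed measure.* Let $E$ be the distance in $C[0,1]$ from $x^2$ to the span of $x^3,x^{g+1},\dots,x^D$. Choose
$$A(x)=x^2+A_3x^3+\sum_{\max\{g,3\}<l\le D}A_lx^l$$
with sup norm $E$.

V. A. Markov's inequality [18] implies that a polynomial of degree at most $D$ on $[0,1]$ satisfies
$$\|A^{(l)}\|_\infty\le\frac{2^lD^{2l}}{(2l-1)!!}\|A\|_\infty.$$
Thus $|A_l|\le E(2D)^{2l}/(2l)!\le E(eD/l)^{2l}$.

Put $x_0=(g/(2eD))^2$. On $[0,x_0]$, the last sum in $A$ is at most $E\sum_{l\ge1}4^{-l}\le E$ in absolute value. So $B(x)=x^2+A_3x^3$ satisfies $|B|\le2E$ there, and
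$$x_0^2=8B(x_0/2)-B(x_0)\le18E.$$
Hence $E\gtrsim(g/D)^4$.

Apply the Hahn–Banach and Riesz theorems, and rescale to $[0,u_0]$ with $u_0=D/(12L)$. This gives a signed measure with Jordan decomposition $\mu=\mu_+-\mu_-$, where $\mu_++\mu_-$ has mass 1, such that
$$\int u^l\,d\mu=0\quad(l=3\text{ or }g<l\le D),\qquad\delta:=\int u^2\,d\mu=u_0^2E\gtrsim\frac{g^4}{(LD)^2}.\tag{10}$$

*Two instances.* On a task of type $(u,\pm)$, each worker fails independently with probability $u$. Successful workers are ordered uniformly at random, above all failed workers. Among failed workers, a higher index is better under sign $+$ and worse under sign $-$.

The first instance draws types $(u,+)$ according to $\mu_+$ and types $(u,-)$ according to $\mu_-$. The second exchanges the signs. It is the first instance with its labels reversed, so (4) applies.

Given the type,
$$q_{i,h}=\frac{1-u^h}h+u^h\varphi_h(r),$$
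where $r=i-1$ for sign $+$ and $r=K-i$ for sign $-$. Put $y_i=(i-1)/N-\frac12$. By (10),
$$q_{i,2}=\tfrac12+\delta y_i,\qquad q'_{i,2}=\tfrac12-\delta y_i,\qquad q_{i,3}=q'_{i,3}.$$
Equation (2) gives $w_i-w_i'=2(\rho+1-1/N)\delta y_i$. Therefore $\sum_i|w_i-w_i'|\gtrsim K\delta$.

*Indistinguishability.* Fix any selected set $S$. Given the set $V\subseteq S$ of failed workers and the sign, the feedback has a law $\nu_V^\pm$ that does not depend on $u$. If $|V|\le g$, no failed worker is ranked, so $\nu_V^+=\nu_V^-$. The two feedback laws thus differ by
$$\sum_{V\subseteq S:\,|V|>g}(\nu_V^+-\nu_V^-)\int u^{|V|}(1-u)^{L-|V|}\,d\mu.$$

Expand the integrands in powers of $u$. Only powers above $g$ occur, and those up to $D$ integrate to zero by (10). The absolute coefficients of $u^l$, summed over $V$, total at most $2^l\binom Ll$. The total variation distance in one round is therefore at most
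$$\sum_{l=D+1}^L\binom Ll(2u_0)^l\le\sum_{l=D+1}^L\Big(\frac{eD}{6l}\Big)^l.$$
This is zero if $D=L$. Otherwise it is at most $2^{-D}\le1/(8T)$.

The bound holds for every $S$. Coupling the two histories round by round thus gives $\mathrm{TV}\le1/8$ for every adaptive policy. Summing (4) over workers and rounds, one of the two instances has expected fairness regret $\gtrsim LT\delta\gtrsim LTg^4/(LD)^2$. Since $D\asymp\min\{L,g+\log T\}$, the theorem follows. ∎
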